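# Convex penalties versus zero-bias constraints: efficiency bounds for regularized M-estimation in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Constrained Lasso of Yang (2017) estimates one coefficient of a sparse regression at the root-$n$ rate by adding a zero-bias constraint to the Lasso equations. Yang asked whether these equations arise from a convex M-estimation problem. We determine what a convex penalty can achieve in place of the constraint, allowing it to depend arbitrarily on the design. In the linear model with $s$ nonzero nuisance coefficients, a root-$n$ convexly penalized least squares estimator must in the worst case select order $s^2$ variables, and order $s^2\log p$ suffice. The Constrained Lasso selects $O(s)$. In generalized linear models the obstruction is stronger, and it is present even in a randomized experiment. For models without intercept, an unbalanced treatment, and estimators with nearly optimal global error, the root-$n$ rate requires a loss of constant expected curvature. With any other smooth loss, the target is estimated no faster than the whole vector. We derive the resulting variance bound for convex regularization. It is attained in logistic and Poisson regression, and it exceeds the Cramér–Rao bound unless the family is Gaussian. For logistic regression, efficiency remains impossible with an intercept and a balanced treatment.

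## 1 Introduction

The standard way to fit a high-dimensional regression is to minimize a loss plus a convex penalty. With $n$ observations, $p$ covariates and $s$ nonzero coefficients, the Lasso and its relatives estimate the coefficient vector at the rate $\sqrt{(s/n)\log p}$ [2, 3, 4]. A single coefficient can be estimated much faster. When $s\log p\ll\sqrt n$, the de-sparsified estimators of [5, 6, 7] are asymptotically normal at the root-$n$ rate. The range of validity of this correction is now well understood [8, 9].

Yang [1] built the correction into the estimator. His Constrained Lasso (CLasso) replaces one KKT equation of the Lasso by a zero-bias constraint, and returns a single sparse fit that is accurate globally and asymptotically normal in the target coordinate. He left open whether his equations are the KKT conditions of any (convex) M-estimation procedure. Behind this lies a more basic question: is de-biasing needed at all, or would a well-chosen convex penalty do?

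There is reason to expect that a penalty would do, provided it may depend on the design. Double selection [10] leaves unpenalized the controls that predict the covariate of interest, and targeted learning [11] adds one unpenalized "clever covariate". We therefore study all convex penalties, with no restriction on how they use the design. They need not be separable, symmetric, or computable.

In the linear model, we show that a convex penalty can remove the bias only by giving up sparsity. If it selects at most $m$ variables, where $s\le m\le s^2$, its worst-case error for the target is at least of order $s/\sqrt{mn}$. This is sharp up to a factor $\sqrt{\log p}$. On the same designs, the CLasso attains the root-$n$ rate with $O(s)$ variables.

In generalized linear models, giving up sparsity does not help. Here we let the loss vary as well as the penalty, and ask only that the global error be within a small power of $n$ of the optimal rate. On a randomized design, unless the expected curvature of the loss is constant, every convex penalty has worst-case error of order at least $\sqrt{(s/n)\log p}$ for the treatment coefficient. This rules out the logistic likelihood. The remaining losses obey the variance bound
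$$
V_{\rm cvx}=\mathbb E\big[X_1^2/\operatorname{Var}(Y_1\mid X_1,Z^1)\big],
$$
where $X_1$ is the standardized treatment and $Z^1$ is the vector of controls. The bound is attained in logistic and Poisson regression. It equals the Cramér–Rao bound only for Gaussian responses, and in logistic regression the ratio of the two is unbounded.

Section 2 defines the estimators, explains the mechanism, and discusses earlier lower bounds. Section 3 states the results, Section 4 contains the proofs, and Section 5 discusses their scope.

## 2 Constraints and convex penalties

Write $U=(X,Z)$ for the design, with $X\in\mathbb R^n$ and $Z\in\mathbb R^{n\times p}$, and $\beta=(\theta,\gamma)$ for the coefficients. The target is the scalar $\theta=e_0^T\beta$. Rows are denoted by $U^i$, columns by $Z_j$, and the Euclidean norm by $\|\cdot\|$. Throughout, $n\to\infty$, $s\ge1$, and for a fixed $\delta>0$,
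$$
p\ge n,\qquad s\log p\le n^{1/2-\delta}. \tag{1}
$$
We put
$$
\lambda_n=\sqrt{\frac{\log p}{n}},\qquad \tau_n=\sqrt s\,\lambda_n,\qquad 
\Theta(L)=\{\beta:\ |\theta|\le L,\ \|\gamma\|\le L,\ \|\gamma\|_0\le s\}.
$$
The phrase "with high probability" means with probability tending to one, uniformly over the parameters considered. The letters $c,C$ denote positive constants that do not depend on $n$.

### 2.1 Motivation

Let $\hat\alpha$ be the Lasso coefficient of $X$ on $Z$, and let $\widetilde X=X-Z\hat\alpha$. In the linear model, the CLasso solves
$$
\widetilde X^T(Y-X\theta-Z\gamma)=0,\qquad 
\gamma\in\arg\min_r\Big\{\frac1{2n}\|Y-X\theta-Zr\|^2+\lambda\|r\|_1\Big\}. \tag{2}
$$

It is easy to see that (2) is not exactly a penalized least squares problem. For $Y$ near zero, $(\widetilde X^TY/\widetilde X^TX,\,0)$ is a solution. The fitted values $\hat\mu$ of penalized least squares satisfy $\langle\hat\mu(Y)-\hat\mu(0),Y\rangle\ge0$. Since $\widetilde X^TX>0$, this would give $(X^TY)(\widetilde X^TY)\ge0$ for all small $Y$, which forces $\widetilde X$ to be parallel to $X$. However, some other convex program might have the same statistical properties, and this is the question we address.

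The following heuristic guides the proofs. At a penalized likelihood estimate, the score $\hat g$ is a subgradient of the penalty. To first order, the penalty shifts $\hat\theta$ by $-a^T\hat g$, where $a=I(\beta)^{-1}e_0$ is the least favourable direction and $I(\beta)$ is the information matrix. A zero-bias constraint imposes $a^T\hat g=0$ at one point only. A convex function with zero derivative along a line, however, is minimized at that point *over the entire line*. So a convex penalty that is unbiased at one parameter is restricted at distant parameters on the least favourable line.

In the linear model this line consists of dense vectors, and we obtain a conflict with sparsity. In a nonlinear model the line can reach $\gamma=0$, and we obtain a conflict with regularization itself.

### 2.2 Convexly penalized M-estimators

A *penalty* is a proper convex function $\mathrm{pen}:\mathbb R^{1+p}\to(-\infty,\infty]$. It may depend on $U$, on the law of $U$, and on $(n,p,s)$, but not on $Y$. Given a loss $\ell(y,\eta)$, let $\psi=-\partial_\eta\ell$. A *convexly penalized M-estimator* is a measurable $\hat\beta$ such that, with high probability on each $\Theta(L)$,
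$$
\hat g:=\frac1n\sum_{i=1}^n\psi(Y_i,U^i\hat\beta)\,(U^i)^T\ \in\ \partial\,\mathrm{pen}(\hat\beta). \tag{3}
$$
Every local minimizer of $n^{-1}\sum_i\ell(Y_i,U^i\beta)+\mathrm{pen}(\beta)$ satisfies (3). The loss need not be convex.

Our lower bounds use convexity only through the monotonicity of subgradients. If $\hat\beta$ and $\hat\beta'$ solve (3) for two response vectors and the same design, then
$$
\langle\hat g-\hat g',\ \hat\beta-\hat\beta'\rangle\ge0. \tag{4}
$$
For the squared loss, (4) and the Cauchy–Schwarz inequality give
$$
\|U(\hat\beta-\hat\beta')\|\le\|Y-Y'\|. \tag{5}
$$

### 2.3 Relation with earlier lower bounds

The closest idea is Bellec's noise barrier [12]: a convex penalty strong enough to suppress noise must shrink large signals. That work concerns prediction error in the linear model. We use a version of the same idea in Theorem 3(a). Other limits of regularization, also for global error, are known for separable penalties [13] and for convex penalties in proportional asymptotics [14, 15].

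For a low-dimensional target, Ritov, Bickel, Gamst and Kleijn [16] and Linero [17] show how priors that ignore the design produce bias. The usual remedy is to let the prior depend on the design, and our penalties have that freedom. Dimitriadis, Fissler and Ziegel [18] found an efficiency gap between M-estimators and Z-estimators in fixed dimension, for functionals that admit few consistent losses. In our models the likelihood is efficient in fixed dimension, and the gap is created by regularization.

Finally, omitting covariates is known to bias a randomized treatment coefficient in most nonlinear models [19]. Theorem 3 shows that no convex penalty can offset the corresponding effect of shrinkage. To our knowledge, no earlier result bounds the error of one coefficient over all design-dependent convex penalties.

## 3 Theory

### 3.1 The linear model: the price in sparsity

Consider
$$
Y=X\theta+Z\gamma+w,\qquad X=Z\alpha+v, \tag{6}
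$$
where the entries of $Z$, $v$ and $w$ are independent standard normal variables. We assume $\|\alpha\|_q\le1$ for a fixed $q\in[1,2]$. The covariance matrix of $U^i$ then has eigenvalues in $[1/3,3]$. In this subsection, $\lambda=C_0\lambda_n$ for a large absolute constant $C_0$.

**Theorem 1.** *Assume (1) and (6), and let $s\to\infty$.*

*(a) Let $s\le m\le s^q$. There is an $\alpha$ with $\|\alpha\|_q=1$ for which every convexly penalized least squares estimator satisfies*
$$
\liminf_{n\to\infty}\ \sup_{\beta\in\Theta(1)}\ \mathbb P_\beta\Big(\|\hat\gamma\|_0>m\ \text{ or }\ |\hat\theta-\theta|\ge\frac{s\,m^{-1/q}}{4000\sqrt n}\Big)\ \ge\ 0.46 .
$$

*(b) Let $1\le m\le s^2\log p$, let $A$ index the $m$ largest values of $|Z_j^TX|$, and take $\mathrm{pen}(\beta)=\lambda\|\gamma_{A^c}\|_1$. Uniformly over $\|\alpha\|_q\le1$ and $\|\gamma\|_0\le s$, we have $\|\hat\gamma\|_0\le m+Cs$ with high probability, and*
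$$
\hat\theta-\theta=O_P\Big(\frac{1+s\,m^{-1/q}\sqrt{\log p}}{\sqrt n}\Big).
$$

Part (a) makes no assumption on the global accuracy of the estimator. The two parts show that the root-$n$ rate requires order $s^q$ selected variables, and that order $(s\sqrt{\log p})^q$ suffice. The estimator in (b) is a penalized form of double selection [10], which is therefore nearly optimal among all convex penalties.

The efficiency theory in [1] assumes that $\|\alpha\|_1$ is bounded. On the $\ell_q$ scale this is exactly the boundary: the price is logarithmic for $q=1$ and polynomial for every $q>1$. The CLasso pays no such price, even for $q=2$.

**Proposition 2.** *Assume (1) and (6) with $\|\alpha\|\le1$ and $\|\gamma\|_0\le s$, and use $\lambda$ in all Lasso fits. Let $\theta^1=\widetilde X^T(Y-Z\gamma^0)/\widetilde X^TX$, where $(\theta^0,\gamma^0)$ is the Lasso estimate. With high probability, (2) has a solution, and a solution whose first coordinate is nearest to $\theta^1$ satisfies*
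$$
\|\hat\gamma\|_0\le Cs,\qquad \|\hat\gamma-\gamma\|\le C\tau_n .
$$
*Moreover, $\widetilde X^TX/\|\widetilde X\|\ge c\sqrt n$ with high probability, and*
$$
\frac{\widetilde X^TX}{\|\widetilde X\|}\,(\hat\theta-\theta)\overset d\to\mathcal N(0,1).
$$

Thus, for $q=2$ and fits with $O(s)$ variables, the constraint gives error of order $n^{-1/2}$, while every convex penalty has worst-case error of order at least $\sqrt{s/n}$.

### 3.2 Generalized linear models: the efficiency bound

Now suppose that, given $U$, the responses are independent with densities $\exp\{y\eta_i-b(\eta_i)\}$ with respect to a fixed measure, where $\eta_i=U^i\beta$. The function $b$ is finite on $\mathbb R$, and $b''>0$. The family is Gaussian exactly when $b''$ is constant.

**Assumption D.** The entries of $Z$ are independent standard normal variables. The treatment is $X_i=(D_i-\pi)/\sqrt{\pi(1-\pi)}$, where the $D_i$ are independent Bernoulli$(\pi)$ variables, independent of $Z$, and $\pi\in(0,1)\setminus\{1/2\}$ is fixed.

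This design has identity covariance and no confounding.

**Regular losses.** A loss, fixed as $n$ grows, is *regular* if $\psi$ is twice continuously differentiable in $\eta$ and, for all $\eta\in\mathbb R$ and $r\ge1$,
$$
\mathbb E_\eta\psi(Y,\eta)=0,\qquad \omega(\eta):=-\mathbb E_\eta\partial_\eta\psi(Y,\eta)>0,\qquad \mathbb E_\eta M(Y,\eta)^r\le C_re^{C_r|\eta|}.
$$
Here $M(y,\eta)=\max_{0\le k\le2}\sup_{|x|\le1}|\partial_\eta^k\psi(y,\eta+x)|$. We call $\omega$ the *expected curvature*. By dominated convergence $\omega$ is continuous, and differentiating the first identity gives
$$
\omega(\eta)=\mathbb E_\eta[\psi(Y,\eta)(Y-b'(\eta))],\qquad\text{hence}\qquad \mathbb E_\eta\psi^2\ge\omega^2/b''. \tag{7}
$$
We assume throughout that the negative log-likelihood, for which $\omega=b''$, is regular. This holds in the Gaussian, logistic and Poisson models.

Let $\rho_n=n^{\delta/4}\tau_n$ and
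$$
\mathcal B=\{\Delta:\ \|\Delta\|\le\rho_n,\ \|\Delta\|_1\le\sqrt s\,\rho_n\}.
$$
An estimator is *accurate* if $\hat\beta-\beta\in\mathcal B$ with high probability on each $\Theta(L)$. It may be dense, and it may lose a factor $n^{\delta/4}$ relative to the Lasso rates. It is *asymptotically normal with variance $V$* if
$$
\sqrt n(\hat\theta-\theta_n)\overset d\to\mathcal N(0,V(\theta,t))
$$
under every sequence with $\|\gamma_n\|_0\le s$ and $(\theta_n,\|\gamma_n\|)\to(\theta,t)\in\mathbb R\times[0,\infty)$.

With $I(\beta)=\mathbb E[b''(\eta_1)(U^1)^TU^1]$, define
$$
V_{\rm eff}=e_0^TI(\beta)^{-1}e_0,\qquad V_{\rm cvx}=\mathbb E\big[X_1^2/b''(\eta_1)\big].
$$
Both depend on $\beta$ only through $\theta$ and $t=\|\gamma\|$. The least favourable line stays inside the sparse model (see Section 4.3), so $V_{\rm eff}$ is the Cramér–Rao bound. We call an estimator *efficient* if it is asymptotically normal with variance $V_{\rm eff}$. Finally, let $\ell^*$ be the loss with $\psi=(y-b')/b''$, whose expected curvature is one.

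**Theorem 3.** *Assume (1) and Assumption D. In (a) and (b), let $\hat\beta$ be any accurate convexly penalized M-estimator with a regular loss.*

*(a) If $\omega$ is not constant, there are $L,c>0$, depending only on the family, the loss and $\pi$, such that*
$$
\liminf_{n\to\infty}\ \sup_{\beta\in\Theta(L)}\ \mathbb P_\beta\Big(|\hat\theta-\theta|\ge c\sqrt{\frac{s\log p}{n}}\Big)\ \ge\ \frac12 .
$$

*(b) If $\omega$ is constant and $\hat\beta$ is asymptotically normal with variance $V$, then $V\ge V_{\rm cvx}$ whenever $t>0$.*

*(c) If $\ell^*$ is regular and convex, the minimizer with loss $\ell^*$ and penalty $n^{\delta/8}\lambda_n\|\gamma\|_1$ is accurate and asymptotically normal with variance $V_{\rm cvx}$.*

*(d) Unless the family is Gaussian, $V_{\rm cvx}>V_{\rm eff}$ whenever $t>0$.*

For comparison, one Newton step toward the zero-bias constraint is efficient. This is the construction of [6], which we verify under the present assumptions.

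**Proposition 4.** *Assume (1) and Assumption D. Let $\tilde\beta$ be the penalized likelihood estimate with the penalty in Theorem 3(c), after keeping only its $s$ largest nuisance coefficients in absolute value. Put*
$$
\theta^1=\tilde\theta+\frac1n\,e_0^TI(\tilde\beta)^{-1}U^T\{Y-b'(U\tilde\beta)\}.
$$
*Then $(\theta^1,\tilde\gamma)$ is accurate and efficient.*

Since $\sqrt n\,\tau_n\to\infty$, the conclusion of Theorem 3(a) excludes asymptotic normality. The four parts of the theorem therefore give the following characterization.

**Corollary 5.** *Under (1) and Assumption D, every accurate and asymptotically normal convexly penalized M-estimator with a regular loss has variance at least $V_{\rm cvx}$ when $t>0$. An efficient one exists if and only if the family is Gaussian.*

In logistic regression, the identity $\mathbb E_\eta\psi=0$ and (7) force $\psi=(y-b')\omega/b''$. Hence exactly one regular loss, up to scale and terms free of $\eta$, permits the root-$n$ rate:
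$$
\ell^*(y,\eta)=e^{-(2y-1)\eta}-(2y-1)\eta .
$$
This convex loss also appears in the study of surrogate losses for classification [20]. At $\theta=0$, with $\xi\sim\mathcal N(0,1)$,
$$
V_{\rm cvx}=2+2e^{t^2/2},\qquad V_{\rm eff}=\frac1{\mathbb E\,b''(t\xi)} .
$$
The second quantity grows only linearly in $t$, so the loss of efficiency is unbounded. In Poisson regression, $\ell^*(y,\eta)=ye^{-\eta}+\eta$ is again regular and convex.

### 3.3 Logistic regression with an intercept

The classification above concerns models without an intercept, as in [1]. For logistic regression, the impossibility persists in the most familiar form of the model. Let $\eta_i=\mu+X_i\theta+Z^i\gamma$ and take $\pi=1/2$ in Assumption D. We add a column of ones to $U$, include $\mu$ in $\beta$, require $|\mu|\le L$ in $\Theta(L)$, and require $\mu_n\to\mu$ in the definition of asymptotic normality.

**Theorem 6.** *In this logistic model, under (1), the conclusion of Theorem 3(a) holds for every accurate convexly penalized likelihood estimator. If also $s\log p\le n^{1/3-\delta}$, no accurate convexly penalized M-estimator with a regular loss is efficient. The estimator of Proposition 4, with $\mu$ unpenalized, is accurate and efficient.*

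## 4 Proofs

We use three published facts.

**(F1) Lasso bounds** [3, 21, 22, 23]. Let $D$ have between $n/2$ and $n$ i.i.d. centred Gaussian rows and at most $p+1$ columns, with covariance eigenvalues in $[1/3,3]$. Under (1), the following holds with high probability, simultaneously for all $\lambda>0$, all $(s+1)$-sparse $r_0$, and all $e$ with $\|D^Te\|_\infty\le n\lambda/2$. The minimizer $\hat r$ of $(2n)^{-1}\|Dr_0+e-Dr\|^2+\lambda\|r\|_1$ is unique, and
$$
\|\hat r-r_0\|_1\le Cs\lambda,\qquad \|\hat r-r_0\|\le C\sqrt s\,\lambda,\qquad\|\hat r\|_0\le Cs .
$$

**(F2) Talagrand's inequality** [24]. A real random variable $\zeta$ can be coupled with $\xi\sim\mathcal N(0,1)$ so that $\mathbb E(\zeta-\xi)^2$ is at most twice the Kullback–Leibler divergence of its law from $\mathcal N(0,1)$. It is therefore at most twice the $\chi^2$ divergence.

**(F3) Nemirovski's inequality** [25, Lemma 14.24]. For independent vectors $x_i\in\mathbb R^N$ with $N\ge3$,
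$$
\mathbb E\max_j\Big|\sum_i(x_{ij}-\mathbb Ex_{ij})\Big|^2\le8\log(2N)\ \mathbb E\max_j\sum_ix_{ij}^2 .
$$

### 4.1 Proof of Theorem 1

**Part (a).** Let $k=8m$ and $K=\{1,\dots,k\}$. Set $\alpha_j=k^{-1/q}$ for $j\in K$, and $\alpha_j=0$ otherwise. Then $\|\alpha\|\le1$ and
$$
\sqrt k\,\lambda_n/\|\alpha\|=k^{1/q}\lambda_n\le8s\lambda_n\to0 .
$$
With high probability, $\|v\|^2=(1+o(1))n$ and $\|Z^Tv\|_\infty\le2n\lambda_n$. Since $m\log p=o(n)$, the restricted isometry property of Gaussian matrices [26] also gives $\|Zz\|^2=(1+o(1))n\|z\|^2$ for all $10m$-sparse $z$. For such $z$,
$$
|v^TZz|\le2n\lambda_n\sqrt{10m}\,\|z\|=o(n)\,\|\alpha\|\,\|z\| .
$$
Hence, uniformly in these $z$ and in $x\in\mathbb R$,
$$
\|xv+Zz\|^2=x^2\|v\|^2+n\|z\|^2+o(n)\big(\|z\|^2+x^2\|\alpha\|^2\big). \tag{8}
$$

The least favourable line through the origin has direction $(-1,\alpha)$, which is not $s$-sparse. We imitate a point on it by a random sparse vector, and absorb most of the discrepancy into the noise.

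Let $r=s/(2k)$. Take independent $B\sim\mathrm{Bernoulli}(r)$ and $\xi'\sim\mathcal N(0,1)$, and put $\zeta=(B-r)/10+\xi'$. If $\bar B$ is an independent copy of $B$, the $\chi^2$ divergence of $\zeta$ from $\mathcal N(0,1)$ is
$$
\mathbb E\,e^{(B-r)(\bar B-r)/100}-1=\sum_{l\ge2}\frac{\{\mathbb E(B-r)^l\}^2}{100^l\,l!}\le10^{-4}r^2,
$$
because $|\mathbb E(B-r)^l|\le r$ for $l\ge2$. By (F2), there is a standard normal $\xi$ with $\mathbb E(\zeta-\xi)^2\le2\cdot10^{-4}r^2$. Take $k$ independent copies $(B_j,\xi_j',\zeta_j,\xi_j)$, independent of the design, and from now on write $\xi',\zeta,\xi$ for the resulting vectors.

On the high-probability event $Z_KZ_K^T\preceq2nI$, draw $w_0\sim\mathcal N(0,I-Z_KZ_K^T/(2n))$ independently of these copies, and set
$$
w=w_0+Z_K\xi/\sqrt{2n},\qquad w'=w_0+Z_K\xi'/\sqrt{2n}.
$$
Off that event, let $w=w'$ be an independent standard normal vector. Then $w\sim\mathcal N(0,I)$ is independent of $U$, and $w'\sim\mathcal N(0,I)$ is independent of $(U,B_1,\dots,B_k)$.

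Define
$$
T=\frac{r\,k^{1/q}}{10\sqrt{2n}},\qquad \gamma'_j=\frac{B_j}{10\sqrt{2n}}\ \ (j\in K),\qquad\gamma'_j=0\ \ (j\notin K).
$$
We compare $\beta=0$, with response $Y=w$, to $\beta'=(-T,\gamma')$, with response $Y'=U\beta'+w'$. Since $\mathbb E\|\gamma'\|_0=s/2\to\infty$ and $T\le s/\sqrt n$, we have $\beta'\in\Theta(1)$ with high probability. By construction,
$$
Y'-Y=-Tv+Z_Ke,\qquad e=(\zeta-\xi)/\sqrt{2n},
$$
and $\mathbb E\|e\|^2\le10^{-4}kr^2/n=0.02\,T^2\|\alpha\|^2$. By Markov's inequality and (8), with probability at least $0.92-o(1)$,
$$
\|Y'-Y\|^2\le T^2\big\{\|v\|^2+(\tfrac14+o(1))\,n\|\alpha\|^2\big\}. \tag{9}
$$

Suppose that $\hat\gamma$ and $\hat\gamma'$ are both $m$-sparse. Put $x=\hat\theta'-\hat\theta$ and $z=x\alpha+\hat\gamma'-\hat\gamma$. The vector $z$ is $10m$-sparse and agrees with $x\alpha$ on at least $3k/4$ coordinates of $K$. Thus $\|z\|^2\ge\frac34x^2\|\alpha\|^2$, and (8) gives
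$$
\|U(\hat\beta'-\hat\beta)\|^2=\|xv+Zz\|^2\ge x^2\big\{\|v\|^2+(\tfrac34-o(1))\,n\|\alpha\|^2\big\}. \tag{10}
$$
Combining (5), (9) and (10), and using $\|\alpha\|\le1$, we get $x^2\le T^2(1-\|\alpha\|^2/4)$ for large $n$. Hence $|x|\le T(1-\|\alpha\|^2/8)$. The true values of $\theta$ differ by $T$, so one of the two estimates has error at least
$$
\frac{T\|\alpha\|^2}{16}=\frac{s\,k^{-1/q}}{320\sqrt{2n}}\ge\frac{s\,m^{-1/q}}{4000\sqrt n}.
$$
The event in the theorem therefore occurs for at least one of the two data sets with probability at least $0.92-o(1)$. Each of the two probabilities is at most the supremum in the theorem plus $o(1)$, which proves (a).

**Part (b).** Let $\varphi=\alpha/(1+\|\alpha\|^2)$ and $\Gamma=I-\alpha\varphi^T$. Then $Z=X\varphi^T+W$, where $W$ is independent of $X$ and has independent $\mathcal N(0,\Gamma)$ rows. The eigenvalues of $\Gamma$ lie in $[1/2,1]$.

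Let the columns of $Q$ be an orthonormal basis of $X^\perp$, and put
$$
\hat\varphi=Z^TX/\|X\|^2,\qquad\bar Z=Q^TZ,\qquad\bar w=Q^Tw .
$$
The matrix $\bar Z$ has independent $\mathcal N(0,\Gamma)$ rows. It is independent of $(X,\hat\varphi)$, and hence of $A$.

With high probability, $\|\hat\varphi-\varphi\|_\infty\le C\lambda_n$. The $m$th largest $|\varphi_j|$ is at most $m^{-1/q}$. Writing $\kappa=m^{-1/q}+\lambda_n$, we obtain
$$
\max_{j\notin A}(|\hat\varphi_j|+|\alpha_j|)\le C\kappa,\qquad\|\hat\varphi_A\|\le2 .
$$
After projecting out the unpenalized columns, $\hat\gamma_{A^c}$ is an ordinary Lasso estimate from $n-1-m$ Gaussian rows. Their covariance is a Schur complement of $\Gamma$. By (F1), $\|\hat\gamma_{A^c}\|_0\le Cs$ and $\|(\hat\gamma-\gamma)_{A^c}\|_1\le Cs\lambda_n$.

Let $z=\bar Z_A(\bar Z_A^T\bar Z_A)^{-1}\hat\varphi_A$. Since $m=o(n)$, we have $\|z\|=O_P(n^{-1/2})$. The normal equations for $\theta$ and $\gamma_A$ give
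$$
\hat\theta-\theta=\frac{X^Tw}{\|X\|^2}-z^T\bar w-\sum_{j\notin A}(\hat\varphi_j-z^T\bar Z_j)(\hat\gamma_j-\gamma_j).
$$
The first two terms are $O_P(n^{-1/2})$. Given $(X,\hat\varphi,\bar Z_A)$, the variable $z^T\bar Z_j$ is normal with variance at most $\|z\|^2$. Its mean is $\hat\varphi_A^T\Gamma_{AA}^{-1}\Gamma_{Aj}$, which is at most $4|\alpha_j|$ in absolute value. A union bound shows that the sum is $O_P(\kappa s\lambda_n)$. Since $s\lambda_n^2=o(n^{-1/2})$, part (b) follows. ∎

### 4.2 Proof of Proposition 2

With high probability,
$$
\|U^Tw\|_\infty\le n\lambda/4,\qquad\|Z^Tv\|_\infty\le n\lambda,\qquad\|Z^TX\|_\infty\le2n .
$$
The Lasso residual $\widetilde X$ is the projection of $X$ onto the convex set $\{r:\|Z^Tr\|_\infty\le n\lambda\}$, which contains $0$ and $v$. The projection inequality at these two points gives
$$
\widetilde X^TX\ge\|\widetilde X\|^2,\qquad X^Tv\le\widetilde X^T(X+v).
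$$
Since $X^Tv=(1+o_P(1))n$, it follows that $c\sqrt n\le\|\widetilde X\|\le C\sqrt n$ and $\widetilde X^TX/\|\widetilde X\|\ge c\sqrt n$.

Let $\gamma(x)$ be the Lasso coefficient of $Y-X(\theta+x)=Z\gamma+w-xX$ on $Z$. For $|x|\le\lambda/8$ we have $\|Z^T(w-xX)\|_\infty\le n\lambda/2$, so (F1) applies to $\gamma(x)$. Uniformly on this interval, the left side of the constraint in (2) equals
$$
\widetilde X^Tw-x\,\widetilde X^TX-\widetilde X^TZ(\gamma(x)-\gamma)=\widetilde X^Tw-x\,\widetilde X^TX+O(s\log p).
$$
It is continuous in $x$ by (5), and it changes sign on the interval because $n\lambda\gg\sqrt n$. Every root in the interval equals
$$
\widetilde X^Tw/\widetilde X^TX+O(s\log p/n).
$$
By (F1), $\theta^1-\theta$ has the same expansion, so the nearest root lies in the interval. The claims follow from (F1), from $\widetilde X^Tw/\|\widetilde X\|\sim\mathcal N(0,1)$, and from $s\log p=o(\sqrt n)$. ∎

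### 4.3 Proof of Theorem 3

For a regular loss and data generated under $\beta$, define
$$
g(\Delta)=\frac1n\sum_i\psi\big(Y_i,U^i(\beta+\Delta)\big)(U^i)^T,\qquad H(\beta)=\mathbb E\big[\omega(\eta_1)(U^1)^TU^1\big].
$$
Write $\gamma=tu$ with $\|u\|=1$, and let $\xi=Z^1u$. The part of $Z^1$ orthogonal to $u$ is centred and independent of $(X_1,\xi)$. Hence the plane spanned by $e_0$ and $(0,u)$ is invariant under $H(\beta)$, which acts on it by
$$
H_2(\theta,t)=\mathbb E\left[\omega(X_1\theta+t\xi)\begin{pmatrix}X_1^2&X_1\xi\\X_1\xi&\xi^2\end{pmatrix}\right].
$$
In particular, $H(\beta)^{-1}e_0$ and $I(\beta)^{-1}e_0$ lie in this plane. With an intercept, its coordinate vector is added to the plane.

We need three lemmas, proved in Sections 4.6–4.8. They hold in the models of both Section 3.2 and Section 3.3.

**Lemma 7.** *Fix $L$ and $\epsilon>0$. The following hold uniformly over $\beta\in\Theta(L)$ and deterministic unit vectors $a$.*

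*(i) The eigenvalues of $H(\beta)$ lie in $[c,C]$, we have $a^Tg(0)=O_P(n^{-1/2})$, and*
$$
\sup_{\Delta\in\mathcal B}\big|a^T\{g(\Delta)-g(0)+H(\beta)\Delta\}\big|=O_P(n^\epsilon\rho_n^2).
$$

*(ii) $\sup_{\Delta,z\in\mathcal B}|z^Tg(\Delta)|=O_P(n^\epsilon\rho_n^2)$.*

*(iii) Suppose the loss is convex and $\mathrm{pen}(\beta)=n^{\delta/8}\lambda_n\|\gamma\|_1$. With high probability, minimizers exist and satisfy $\hat\beta-\beta\in Cn^{-\delta/8}\mathcal B$.*

By (1), $\rho_n^2\le n^{-1/2-\delta/2}$. The remainders in (i) and (ii) are therefore $o_P(n^{-1/2})$.

**Lemma 8.** *Let $u$ have entries $s^{-1/2}$ on a uniformly random set of $s$ coordinates, independent of the design, and zeros elsewhere. For each fixed $\theta$ there is an $\epsilon_0\in(0,1]$ such that, under $\beta=(\theta,\epsilon_0\tau_nu)$ (with zero intercept, if one is present), every accurate estimator satisfies $u^T\hat\gamma=o_P(\tau_n)$.*

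**Lemma 9.** *Let $t>0$, let $a=H(\beta)^{-1}e_0$, and put*
$$
V_\omega=\mathbb E\big[(U^1a)^2\,\omega(\eta_1)^2/b''(\eta_1)\big].
$$

*(i) Suppose that $\omega$ is constant or that $s\log p\le n^{1/3-\delta}$. Every accurate and asymptotically normal convexly penalized M-estimator with this loss has variance $V\ge V_\omega$.*

*(ii) For every positive continuous $\omega$ of at most exponential growth, $V_\omega>V_{\rm eff}$ unless $\omega/b''$ is constant.*

**Part (a).** We first find a point whose least favourable line meets $\gamma=0$. Let $x_1>0>x_0$ be the two values of $X_1$, and let $\bar\omega(x)=\mathbb E\,\omega(x+\xi)$. The off-diagonal entry of $H_2(\theta,1)$ is
$$
h(\theta)=\sqrt{\pi(1-\pi)}\,\{\bar\omega'(x_1\theta)-\bar\omega'(x_0\theta)\}. \tag{11}
$$
Suppose that $h\equiv0$. Since $|x_1|\ne|x_0|$, we have $\bar\omega'(x)=\bar\omega'(rx)$ for all $x$ and some $|r|<1$. Iterating shows that $\bar\omega'$ is constant. Then $\bar\omega$ is positive and affine, hence constant. By completeness of the normal location family, $\omega$ is constant, contrary to assumption. We may therefore fix $\theta_1$ with $h(\theta_1)\ne0$.

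Choose $d_0$ so that the second coordinate of $H_2(\theta_1,1)(d_0,1)^T$ vanishes, and call the first coordinate $\kappa_1$. Put $\theta_2=\theta_1-d_0$ and $L=\max(1,|\theta_1|,|\theta_2|)$. Take $u$ and $\epsilon_0$ from Lemma 8, applied at $\theta_2$, and define
$$
\beta_1=(\theta_1,u),\qquad\beta_2=(\theta_2,\epsilon_0\tau_nu),\qquad d=(d_0,u).
$$
Then $H(\beta_1)d=\kappa_1e_0$.

Generate responses under $\beta_1$ and $\beta_2$ on the same design. Let $\hat\beta_1,\hat\beta_2$ be the estimates and $\hat g_1,\hat g_2$ their scores. With high probability, $\hat\beta_1-\hat\beta_2-d$ is a sum of three elements of $\mathcal B$. By (4) and Lemma 7(ii), applied conditionally on $u$,
$$
d^T\hat g_1\ge d^T\hat g_2-o_P(n^{-1/2}). \tag{12}
$$

Lemma 7(i) evaluates both sides. At $\beta_1$,
$$
d^T\hat g_1=-\kappa_1(\hat\theta_1-\theta_1)+O_P(n^{-1/2}).
$$
At $\beta_2$, the matrix $H_2(\theta_2,\epsilon_0\tau_n)$ tends to the diagonal matrix $H_2(\theta_2,0)$. Put
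$$
\kappa_2=d_0\,\mathbb E[X_1^2\omega(X_1\theta_2)],\qquad\kappa_3=\mathbb E\,\omega(X_1\theta_2)>0 .
$$
Then
$$
d^T\hat g_2=-(\kappa_2+o(1))(\hat\theta_2-\theta_2)+(\kappa_3+o(1))(\epsilon_0\tau_n-u^T\hat\gamma_2)+O_P(n^{-1/2}).
$$
Now $n^{-1/2}=o(\tau_n)$, and $u^T\hat\gamma_2=o_P(\tau_n)$ by Lemma 8. So (12) implies that, with high probability,
$$
|\kappa_1|\,|\hat\theta_1-\theta_1|+(|\kappa_2|+1)\,|\hat\theta_2-\theta_2|\ge\kappa_3\epsilon_0\tau_n/2 .
$$
Thus one of the two errors is at least $c\tau_n$, for a constant $c$ that does not depend on the penalty. One of these two events has probability at least $1/2-o(1)$ on average over $u$, and hence for some fixed $u$. This proves (a).

**Parts (b) and (d).** If $\omega$ is constant, then $H(\beta)$ is $\omega$ times the identity, and $V_\omega=V_{\rm cvx}$. Part (b) is Lemma 9(i), and part (d) is Lemma 9(ii) with $\omega\equiv1$.

**Part (c).** Accuracy follows from Lemma 7(iii). Since $\theta$ is unpenalized, $e_0^T\hat g=0$. Lemma 7(i), with $H(\beta)$ equal to the identity, gives
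$$
\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_iX_i\,\frac{Y_i-b'(\eta_i)}{b''(\eta_i)}+o_P(1).
$$
Regularity of $\ell^*$ gives uniformly bounded moments of the summands and continuity of their variance in $(\theta,t)$. Lyapunov's theorem completes the proof. ∎

### 4.4 Proof of Proposition 4

Keeping the $s$ largest nuisance coefficients at most doubles the Euclidean error. By Lemma 7(iii), with high probability $\|\tilde\beta-\beta\|=o(\rho_n)$. This difference is $(2s+2)$-sparse, so it lies in $\mathcal B$.

Since $b'''$ grows at most exponentially, Hölder's inequality shows that $I(\cdot)$ is Lipschitz in operator norm on bounded sets, with a constant independent of $p$. Let $a^*=I(\beta)^{-1}e_0$ and $\hat a=I(\tilde\beta)^{-1}e_0$. Then $\|\hat a-a^*\|=o(\rho_n)$. By the invariance in Section 4.3, this difference is also $(2s+2)$-sparse, so it lies in $\mathcal B$.

Lemma 7(ii), followed by Lemma 7(i), now gives
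$$
\theta^1-\theta=\tilde\theta-\theta+\hat a^Tg(\tilde\beta-\beta)=a^{*T}g(0)+o_P(n^{-1/2}).
$$
The variance of $\sqrt n\,a^{*T}g(0)$ is $V_{\rm eff}$. Lyapunov's theorem gives efficiency, and accuracy follows because $n^{-1/2}=o(\rho_n)$. ∎

### 4.5 Proof of Theorem 6

Consider any regular loss whose expected curvature is even and not constant. At $\mu=0$, the symmetry $(X_1,\xi)\mapsto-(X_1,\xi)$ gives
$$
\mathbb E[X_1\,\omega(X_1\theta+t\xi)]=\mathbb E[\xi\,\omega(X_1\theta+t\xi)]=0 .
$$
So the plane spanned by $e_0$ and $(0,u)$ is still invariant, without the intercept coordinate. Formula (11) becomes $h(\theta)=\bar\omega'(\theta)$, which does not vanish identically. The rest of the proof of Theorem 3(a) applies unchanged, with zero intercept at both points. The logistic function $b''$ is even and not constant, so the first claim follows.

Now let $s\log p\le n^{1/3-\delta}$, and suppose that an accurate convexly penalized M-estimator with a regular loss is efficient. By the two parts of Lemma 9, $\omega$ is proportional to $b''$. The preceding paragraph then contradicts asymptotic normality.

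Finally, the proof of Proposition 4 already allows for an unpenalized intercept. ∎

### 4.6 Proof of Lemma 7

The variables $M(Y_i,\eta_i)$ and $U^ia$ have uniformly bounded moments of every order. This gives $a^Tg(0)=O_P(n^{-1/2})$ and the upper eigenvalue bound. For the lower bound, choose $R$ with $\mathbb E[(U^1a)^2;|\eta_1|>R]\le1/2$ uniformly. Then $a^TH(\beta)a\ge\frac12\min_{|\eta|\le R}\omega(\eta)$.

Below, $\epsilon>0$ is arbitrarily small and may change from line to line. The moment bounds imply that $M^*=\max_iM(Y_i,\eta_i)$ and $\max_i|U^ia|$ have every fixed moment of order $O(n^\epsilon)$. Gaussian concentration for $\|Z_j\|_4$, together with $\log p\le\sqrt n$, gives
$$
\max_j\sum_iU_{ij}^4\le Cn \tag{13}
$$
both with high probability and in $L^2$ norm.

Let $H=H(\beta)$ and $\widehat H=-n^{-1}\sum_i\partial_\eta\psi(Y_i,\eta_i)(U^i)^TU^i$. Consider the four arrays
$$
g(0),\qquad(\widehat H-H)a,\qquad\widehat H-H,\qquad n^{-1}U^TU-\mathrm{Id}. \tag{14}
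$$
Each entry is a centred average of terms $\zeta_iU_{ij}$ or $\zeta_iU_{ij}U_{ik}$, where $\zeta_i$ has bounded moments of every order. The sum of the squares of these terms is at most
$$
\max_i\zeta_i^2\,\Big(n+\max_j\sum_iU_{ij}^4\Big).
$$
By (F3), (13) and the Cauchy–Schwarz inequality, the largest absolute entry of each array in (14) is $O_P(n^\epsilon\lambda_n)$.

Also $\max_{i,j}|U_{ij}|\le C\sqrt{\log p}$ with high probability. Thus, for all $\Delta$ with $\|\Delta\|_1\le\sqrt s\,\rho_n$,
$$
\max_i|U^i\Delta|\le Cn^{-3\delta/4},\qquad n^{-1}\|U\Delta\|^2\le\|\Delta\|^2+O_P(n^\epsilon\lambda_n)\|\Delta\|_1^2. \tag{15}
$$
In particular, $n^{-1}\|U\Delta\|^2\le2\rho_n^2$ on $\mathcal B$ with high probability. Taylor's theorem gives, for $\Delta,z\in\mathcal B$,
$$
|a^T\{g(\Delta)-g(0)+H\Delta\}|\le\|(\widehat H-H)a\|_\infty\|\Delta\|_1+M^*\max_i|U^ia|\ n^{-1}\|U\Delta\|^2,
$$
$$
|z^Tg(\Delta)|\le\|g(0)\|_\infty\|z\|_1+M^*\,n^{-1}\|Uz\|\,\|U\Delta\| .
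$$
Since $\lambda_n\sqrt s\,\rho_n\le\rho_n^2$, parts (i) and (ii) follow.

For (iii), let $\lambda=n^{\delta/8}\lambda_n$, and let $F(\Delta)$ be the objective at $\beta+\Delta$. Suppose that $\|\Delta\|_1\le\sqrt s\,\rho_n$, a radius that is at most one. By Taylor's theorem, (14) and (15), the loss increases by at least $c\|\Delta\|^2-\frac\lambda2\|\Delta\|_1$. The penalty increases by at least $\lambda\|\Delta\|_1-2\lambda\|\Delta_J\|_1$, where $J$ consists of the support of $\gamma$ and the unpenalized coordinates. So $F(\Delta)\le F(0)$ implies
$$
c\|\Delta\|^2+\tfrac\lambda2\|\Delta\|_1\le2\lambda\sqrt{s+2}\,\|\Delta\|,
$$
and hence $\Delta\in Cn^{-\delta/8}\mathcal B$.

The set $\{F\le F(0)\}$ is closed and convex, contains zero, and does not meet the sphere $\|\Delta\|_1=\sqrt s\,\rho_n$. It therefore lies in $Cn^{-\delta/8}\mathcal B$, which proves (iii). ∎

### 4.7 Proof of Lemma 8

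List the support of $u$ in random order as $j_1,\dots,j_s$. Replace $\hat\gamma$ by zero when $\|\hat\gamma\|>2\rho_n$. By accuracy, this changes it only with probability $o(1)$.

Regularity of the likelihood gives $b''(\eta+x)\le C_1e^{C_1|\eta|}$ for $|x|\le1$. Let $\mathcal E$ be the event on which (13) holds and
$$
\lambda_n\max_{i,j}|Z_{ij}|\le1,\qquad\sum_ie^{2C_1|\eta_i|}\le Cn .
$$
This event depends only on $(U,u)$. It has high probability for a constant $C$ that does not depend on $\epsilon_0\le1$.

Fix $k\le s$. Let $\mathbb Q$ be the joint law obtained by generating the responses with the coefficient at $j_k$ set to zero. Put $x_i=\epsilon_0\lambda_nZ_{ij_k}$. Given the design and the indices, the second moment of $d\mathbb P/d\mathbb Q$ under $\mathbb Q$ equals
$$
\exp\sum_i\{b(\eta_i+x_i)-2b(\eta_i)+b(\eta_i-x_i)\}.
$$
On $\mathcal E$, the Cauchy–Schwarz inequality bounds the exponent by
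$$
C_1\epsilon_0^2\lambda_n^2\sum_iZ_{ij_k}^2e^{C_1|\eta_i|}\le C_2\epsilon_0^2\log p .
$$

Under $\mathbb Q$, given $(U,Y)$ and the other indices, $j_k$ is uniform on $p-s+1$ values. Thus $\mathbb E_{\mathbb Q}\hat\gamma_{j_k}^2\le4\rho_n^2/(p-s)$. A second application of Cauchy–Schwarz yields
$$
\mathbb E\big[|\hat\gamma_{j_k}|1_{\mathcal E}\big]\le\frac{2\rho_n\,p^{C_2\epsilon_0^2/2}}{\sqrt{p-s}} .
$$
Summing over $k$ and using $n^{\delta/4}\sqrt s\le p^{1/4}$, we obtain
$$
\mathbb E\big[|u^T\hat\gamma|1_{\mathcal E}\big]\le C\tau_n\,p^{-1/4+C_2\epsilon_0^2/2}.
$$
It suffices to choose $\epsilon_0$ with $C_2\epsilon_0^2\le1/4$. ∎

### 4.8 Proof of Lemma 9

**Part (i).** Hold $\theta$, $t$ and any intercept fixed, so that the law of $(U^1a,\eta_1,Y_1)$ does not depend on $n$. Let $\beta'=\beta+\kappa a$ and $a'=H(\beta')^{-1}e_0$, where $\kappa=1$ if $\omega$ is constant and $\kappa=\sqrt{\rho_n}$ otherwise. The nuisance part of $\beta'$ is a multiple of $\gamma$, so it is $s$-sparse.

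In the first case $a'=a$. In the second case $\|a'-a\|=O(\kappa)$, because the entries of $H$ on its invariant subspace are Gaussian integrals of $\omega$ and are smooth in the parameters for $t>0$.

Generate responses $Y$ and $Y'$ under $\beta$ and $\beta'$, independently given a common design. Define
$$
W=\sqrt n\,a^Tg(0),\qquad G=\sqrt n\,a^T\hat g,\qquad E=\sqrt n(\hat\theta-\theta),
$$
and define $W',G',E'$ in the same way from $Y'$, $\beta'$ and $a'$. Lemma 7(i) gives
$$
E=W-G+o_P(1),\qquad E'=W'-G'+o_P(1), \tag{16}
$$
and also $(a'-a)^T\hat g'=O_P(\|a'-a\|\rho_n)$. By (4) and Lemma 7(ii),
$$
\kappa\,a^T(\hat g'-\hat g)\ge-O_P(n^\epsilon\rho_n^2).
$$
Therefore
$$
G'-G\ge-\sqrt n\,O_P\big(n^\epsilon\rho_n^2/\kappa+\|a'-a\|\rho_n\big)=-o_P(1).
$$
In the second case, the last step uses $\rho_n^{3/2}\le n^{-1/2-3\delta/8}$.

The variables $W$ and $W'$ are centred with bounded variances, and $E$ and $E'$ have centred normal limits. By (16), the sequence $G'-G$ is tight, and each of its weak limits is integrable with mean zero. Each limit is also nonnegative. Hence $G'-G\to0$ in probability, and $E=W-G'+o_P(1)$.

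The variable $G'$ is a function of $(U,Y')$. Given $(U,Y')$, the variable $W$ is a normalized sum of independent centred terms. By the law of large numbers and Lyapunov's theorem, its conditional characteristic function tends in probability to $e^{-V_\psi x^2/2}$, where
$$
V_\psi=\mathbb E\big[(U^1a)^2\psi(Y_1,\eta_1)^2\big].
$$
It follows that
$$
e^{-Vx^2/2}=\lim\big|\mathbb E\,e^{ix(W-G')}\big|\le e^{-V_\psi x^2/2}.
$$
So $V\ge V_\psi$, and $V_\psi\ge V_\omega$ by (7).

**Part (ii).** Let $a^*=I(\beta)^{-1}e_0$. Since $\mathbb E[\omega(\eta_1)(U^1a)(U^1a^*)]=e_0^Ta^*=V_{\rm eff}$, expanding the square gives
$$
V_\omega-V_{\rm eff}=\mathbb E\Big[b''(\eta_1)\Big(\frac{\omega(\eta_1)}{b''(\eta_1)}\,U^1a-U^1a^*\Big)^2\Big].
$$
Suppose this is zero. For each value of $X_1$, both $U^1a$ and $U^1a^*$ are affine functions of $\xi$. For at least one value of $X_1$, the second is not identically zero.

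The two functions have the same zeros, because $\omega/b''$ is positive. Nonzero affine functions on $\mathbb R$ with the same zeros are proportional. Since $t>0$, the variable $\eta_1$ ranges over all of $\mathbb R$ as $\xi$ does. Hence $\omega/b''$ is constant. ∎

## 5 Discussion

A zero-bias constraint achieves more than any convex penalty can. In the linear model, a penalty can reach the root-$n$ rate, but in the worst case only by selecting polynomially more variables. In logistic regression, no convex penalty makes the likelihood estimator both accurate and root-$n$ consistent. Under Assumption D, a change of loss restores the rate but not efficiency.

Two restrictions in Section 2.2 matter. First, the penalty does not depend on the responses, so adaptive and cross-validated penalties are not covered. Some such restriction is unavoidable, since any estimate is the minimizer for the penalty that is zero at that estimate and infinite elsewhere.

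Second, the loss is a sum of terms $\ell(Y_i,U^i\beta)$. If arbitrary design-dependent losses are allowed, the constraint can simply be written into the objective. For example, with $P$ the projection onto $X^\perp$, the convex function
$$
\frac1{2n}\|P(Y-Z\gamma)\|^2+\lambda\|\gamma\|_1+\{\widetilde X^T(Y-U\beta)\}^2
$$
is minimized by a de-sparsified Lasso.

Two questions remain open. The bounds in Theorem 1 differ by a factor $\sqrt{\log p}$. Also, we have classified all losses only for models without an intercept. With an intercept and a randomized treatment, the least favourable direction of the Poisson model has no component along $\gamma$, in line with [19]. The argument of Theorem 3(a) then does not apply to the Poisson likelihood, and the full classification in that setting is not known.
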